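# Minimax Rates for Nonparametric Regression with Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=m(X)+\epsilon$, where $X\in[0,1]^d$, $m$ is $\alpha$-Hölder, and $\epsilon$ is independent of $X$ with an unknown density. We estimate $m$, up to an additive constant, from $N$ observations in a fixed number of selection-biased samples whose weight functions are unknown. Each weight is a measurable function of the response times a measurable function of the covariate. Each observed density is assumed to be bounded away from zero and infinity when the response lies in a given interval. The error density satisfies smoothness and nondegeneracy conditions, which hold for every positive analytic density outside the normal and log-gamma families. When the constant bounding this class is large enough, we show that the minimax rate is $N^{-\alpha/(4\alpha+d)}$, both in the supremum norm and for the difference between two values of $m$. In $L_2$ the rate is $N^{-\alpha/(4\alpha+1)}$ if $\alpha>(d-1)/2$, and otherwise it is the classical $N^{-\alpha/(2\alpha+d)}$ up to a logarithmic factor. The slow rates are caused by nearly flat regression functions. When the oscillation of $m$ is bounded away from zero, the same estimator attains the optimal supremum norm rate for unbiased data. The samples need not overlap, and one sample is enough.

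*Key words and phrases:* Isoperimetric inequality, local polynomials, minimax rate, outcome-dependent sampling, unknown weight function.

## 1. Introduction

Suppose that a response $Y\in R$ and a covariate $X\in\mathcal X=[0,1]^d$ satisfy

$$Y=m(X)+\epsilon, \tag{1.1}$$

where $X$ has density $f_X$, and $\epsilon$ is independent of $X$ with density $\varphi$. If $E\epsilon=0$, then $m(x)=E(Y|X=x)$. We observe $s\ge1$ independent samples of sizes $n_1,\dots,n_s$, with $N=n_1+\dots+n_s$. The observations in the $i$th sample are i.i.d. with density

$$g_i(y,x)=\frac{w_i(y,x)}{W_i}\,f_X(x)\,\varphi(y-m(x)),\qquad w_i(y,x)=u_i(y)v_i(x), \tag{1.2}$$

where $u_i$ and $v_i$ are non-negative and $0<W_i<\infty$ is a normalizing constant. Length-biased sampling, truncation, stratification on the response and outcome-dependent participation all have this form. Here $m$, $\varphi$, $f_X$, $u_i$ and $v_i$ are all unknown.

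Most of the theory of biased sampling takes the weights as given. Vardi (1985) and Gill, Vardi and Wellner (1988) estimated the underlying distribution when the samples cover its support and overlap in a connected way. Jewell (1985) and Bickel and Ritov (1991) treated linear regression, and Efromovich (2004) obtained sharp minimax results for density estimation. Wu (2000) smoothed Vardi's estimator by local polynomials and found that known weights change the constant in the asymptotic variance but not the rate of convergence. An investigator who did not design the selection mechanism, however, seldom knows it.

Work on unknown weights has mostly kept some part of the model parametric. Gilbert, Lele and Vardi (1999) used parametric weights. Liang and Qin (2000), following Kalbfleisch (1978), eliminated the selection factors from a parametric regression model by conditioning. Chen, Lin, Yao and Zhou (2017) estimated the direction of a linear index by rank correlation. Kouridakis, Mehrotra, Kalavasis and Caramanis (2026) treated linear regression with normal errors and unknown truncation. The closest work to ours is Zhang, Zhang, Huang, Schölkopf and Glymour (2016). They gave conditions under which an additive noise model with non-normal errors is largely identifiable in spite of selection on the response, and proposed two estimation methods. The idea that independence of the errors can replace knowledge of the weights is theirs. Further identification results are in Qiu, Kovačević, Huang, Spirtes and Locatello (2026). To our knowledge, the accuracy with which a nonparametric $m$ can be estimated in (1.2) has not been determined.

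In this article we determine it for $\alpha$-Hölder functions, under conditions A1–A3 below. Since the level of $m$ is not identifiable in general, all errors are measured up to an additive constant. The minimax rates for the root mean squared error are as follows.

| Loss and class | Unbiased data | Unknown weights |
|---|---|---|
| $m(x_1)-m(x_0)$ | $N^{-\alpha/(2\alpha+d)}$ | $N^{-\alpha/(4\alpha+d)}$ |
| $L_\infty$ | $(\log N/N)^{\alpha/(2\alpha+d)}$ | $N^{-\alpha/(4\alpha+d)}$ |
| $L_2$, $\alpha>(d-1)/2$ | $N^{-\alpha/(2\alpha+d)}$ | $N^{-\alpha/(4\alpha+1)}$ |
| $L_2$, $\alpha\le(d-1)/2$ | $N^{-\alpha/(2\alpha+d)}$ | the same, up to a logarithmic factor |
| $L_\infty$, oscillation of $m$ bounded below | $(\log N/N)^{\alpha/(2\alpha+d)}$ | the same |

Thus a selection mechanism that is unknown, and may be nowhere continuous, costs nothing in the supremum norm rate when $m$ varies appreciably. Over the whole Hölder class it costs a power of $N$. The hard part of the problem is the scale of $m$. Information about the scale comes from the covariate values at which $m$ is in transit between two levels. An isoperimetric inequality bounds the volume of this region from below, and it yields an $L_2$ exponent that does not involve $d$.

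Section 2 contains the assumptions and the estimator. Risk bounds are given in Section 3 and lower bounds in Section 4. Section 5 compares the results with those for known weights. The proofs are in the appendices.

## 2. Estimation Method

### 2.1. Assumptions and identifiability

Fix $\alpha>0$, $L>0$, $M>1$, the number of samples $s$, and compact intervals $J_1,\dots,J_s$ of positive length. Put $p=\lceil\alpha\rceil-1$, $T=[-L-1,L+1]$ and $\ell=\log\varphi$. Let $\mathcal H(\alpha,L)$ consist of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,p$ are bounded by $L$, those of order $p$ being Hölder continuous with exponent $\alpha-p$ and constant $L$. We assume the following for each $i$.

**A1:** (*Regression function*) $m\in\mathcal H(\alpha,L)$.

**A2:** (*Selection*) The functions $u_i$, $v_i$ and $f_X$ are measurable, and $M^{-1}\le g_i\le M$ on $J_i\times\mathcal X$.

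**A3:** (*Errors*) The density $\varphi$ is positive on $J_i-T$, and:

(a) On $J_i-T$, $\ell$ has continuous derivatives of orders $1,\dots,\max(4,p+1)$, all bounded by $M$.

(b) $\max_{y\in J_i}|\beta_1\ell''(y-t)+\beta_2\ell'''(y-t)|\ge M^{-1}$ whenever $t\in T$ and $\beta_1^2+\beta_2^2=1$.

(c) $\max_{y\in J_i}|\int\ell''(y-t)\,d\nu(t)|\ge M^{-1}$ for every probability measure $\nu$ on $T$.

Let $\mathcal P$ be the class of models (1.2) satisfying A1–A3. The intervals $J_i$ may be short and disjoint, and $u_i$ may vanish outside $J_i$. No moments of $\epsilon$ are required.

We call $\varphi$ log-gamma if $\ell(z)=c_0+c_1z-c_2e^{c_3z}$ for constants $c_0,\dots,c_3$. The next lemma covers logistic, Student and Cauchy errors, and finite normal mixtures that are not themselves normal.

**Lemma 2.1.** *Let $\varphi$ be positive and real analytic on $R$, and neither normal nor log-gamma. Then, for any $\alpha$, $L$ and $J_1,\dots,J_s$, condition* A3 *holds for all sufficiently large $M$.*

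**Proof.** See Appendix A.

**Remark 2.1.** Both exceptions are necessary. For normal errors, the only factor of $\varphi(y-m(x))$ that the weights cannot absorb is $\exp\{ym(x)/\sigma^2\}$, so the scale of $m$ is not identifiable. For log-gamma errors the factor is $\exp\{-c_2e^{c_3y}e^{-c_3m(x)}\}$, and adding a positive constant to $e^{-c_3m}$ can be offset by a change of $u_i$.

**Remark 2.2.** Suppose that $\epsilon$ has a finite moment generating function near zero. For small $\theta$, multiply the population density by $e^{\theta y}$, renormalize, and multiply each $u_i$ by $e^{-\theta y}$. The new model has the form (1.1)–(1.2) and the same $g_i$, but its conditional mean is shifted by a constant. We therefore measure errors by

$$\|f\|_{q,*}=\inf_{b\in R}\|f-b\|_{L_q(\mathcal X)},\qquad 1\le q\le\infty .$$

We also write $\operatorname{osc}(f)=\sup_{x,x'}|f(x)-f(x')|$ for real or vector-valued $f$, and

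$$\rho=\rho_N=(\log N/N)^{\alpha/(2\alpha+d)} .$$

This is the optimal supremum norm rate for unbiased data (Stone (1982)). Constants $c,C>0$, the constants in $O(\cdot)$, and the meaning of "$N$ sufficiently large" depend only on $\alpha,d,L,M,s$ and the $J_i$, and on $q$, $x_0$, $x_1$ where these appear.

### 2.2. Two observable transforms

We use only the largest sample, and drop its index from $J_i$ and $u_i$. Discard the observations with response outside $J$, and put $n=\lfloor N|J|/(4sM)\rfloor$. By A2, at least $2n$ observations remain, except with probability at most $e^{-cN}$. On this event, denote the first $2n$ of them by $(Y_j,X_j)$, $j=1,\dots,2n$. They are i.i.d., and $Y_j$ has conditional density $\pi(\cdot\,|m(X_j))$, where

$$\pi(y|t)=\frac{u(y)\varphi(y-t)}{\int_Ju(z)\varphi(z-t)\,dz},\qquad y\in J,\ t\in T .$$

By A2 and A3(a), both $\pi(y|t)$ and the density of $X_j$ lie between two positive constants.

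Choose smooth probability densities $\Psi_1,\dots,\Psi_K$, compactly supported in the interior of $J$, such that for each $y\in J$ one of them is supported within distance $1/(4M^2)$ of $y$. Let $\Psi=(\Psi_1,\dots,\Psi_K)^T$, and define a curve in $R^K$ by

$$\Gamma(t)=\int_J\ell(y-t)\Psi'(y)\,dy,\qquad t\in T .$$

Since $\Psi'$ and $\Psi''$ integrate to zero, integration by parts gives

$$\int_J\Psi'(y)\log\pi(y|t)\,dy=\Gamma(t)+\text{const},\qquad \int_J\Psi''(y)\log\pi(y|t)\,dy=\Gamma'(t)+\text{const}. \tag{2.1}$$

Hence the observed distribution determines $\Gamma\circ m$ and $\Gamma'\circ m$ up to constant vectors. The unknown weight enters only through these two vectors.

Let $B=2M\sqrt K$. Let $\mathcal F$ be the class of $C^3$ curves $G:T\to R^K$ such that $|G^{(j)}|\le B$ for $j=0,\dots,3$, and $e^TG'\ge1/B$ on $T$ for some unit vector $e$ depending on $G$. Every $G\in\mathcal F$ satisfies

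$$|t-t'|/B\le|G(t)-G(t')|\le B|t-t'| . \tag{2.2}$$

We write $z\wedge z'$ for the exterior product of two vectors, so that $|z\wedge z'|$ is the area of the parallelogram they span.

**Lemma 2.2.** *Under* A3*, $\Gamma\in\mathcal F$ and $|\Gamma'\wedge\Gamma''|\ge B^{-2}$ on $T$.*

**Proof.** See Appendix A.

### 2.3. Construction of the estimator

The first two steps below estimate the transforms (2.1), which determine $m$ except for an error of scale. The last two steps fix the scale by measuring the area of a small triangle inscribed in $\Gamma$. Let $C_1$ and $A_0\le1$ be the constants of Lemmas A.1 and A.2, and put $\delta=1/(16B^3)$. By a *scale* we mean a number $A=2^{-j}\le A_0$, with $j$ an integer.

*Step 1 (Local polynomial fits).* Partition $\mathcal X$ into cubes of side $h=1/\lceil(N/\log N)^{1/(2\alpha+d)}\rceil$. For each $k\le k_0=\lceil1/\rho\rceil$, partition $J$ into equal intervals $I_{k1},\dots,I_{kk}$. On each cube, fit a polynomial of degree $p$ by least squares to the indicators $1_{[Y_j\in I_{ka}]}$, using $j\le n$ only. Denote the fit by $\widehat\pi_{ka}(x)$, and replace it by 1 where it is not unique or not positive. Define

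$$\widehat U_0(x)=\sum_{a=1}^{k_0}\Big(\int_{I_{k_0a}}\Psi'\Big)\log\widehat\pi_{k_0a}(x),\qquad \widehat U_1(x)=\sum_{a=1}^{k_0}\Big(\int_{I_{k_0a}}\Psi''\Big)\log\widehat\pi_{k_0a}(x).$$

*Step 2 (Candidates).* Fix a finite $\rho^3$-net of $\mathcal F\times\mathcal H(\alpha,L)$ for the norm $\|G\|_\infty+\|G'\|_\infty+\|\mu\|_\infty$. Such a net exists by the Arzelà–Ascoli theorem. Let $\mathcal C$ be the set of its elements $(G,\mu)$ for which

$$\operatorname{osc}(\widehat U_0-G\circ\mu)+\operatorname{osc}(\widehat U_1-G'\circ\mu)\le2C_1\rho . \tag{2.3}$$

*Step 3 (Three groups).* A *grouping* consists of a scale $A\ge2C_1\rho/\delta$ and non-empty sets $S_1,S_2,S_3\subset\{n+1,\dots,2n\}$ such that

$$|\widehat U_0(X_j)-\widehat U_0(X_{j'})|\ \begin{cases}\le\delta A, & j,j'\text{ in the same set},\\ \in[A/(2B),\,3BA], & j,j'\text{ in different sets}.\end{cases} \tag{2.4}$$

Choose the grouping that minimizes $A^{-2}(\min_r|S_r|)^{-1/2}+\rho/A$. Let $\widehat\kappa$ be the minimum, with $\widehat\kappa=\infty$ if there is no grouping.

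*Step 4 (Matching an area).* For the chosen grouping, put $k=\lceil A/\rho\rceil$ and

$$\xi_j=\sum_{a=1}^k\Big(\int_{I_{ka}}\Psi'\Big)\Big\{\log\widehat\pi_{ka}(X_j)+\frac{1_{[Y_j\in I_{ka}]}}{\widehat\pi_{ka}(X_j)}\Big\},\qquad j>n. \tag{2.5}$$

The second term is a one-step correction computed from independent data, a familiar device in semiparametric estimation (cf. Bickel (1982)). For vectors $z=(z_j)$ with averages $\bar z_1,\bar z_2,\bar z_3$ over $S_1,S_2,S_3$, let

$$\Omega(z)=(\bar z_2-\bar z_1)\wedge(\bar z_3-\bar z_2).$$

For a function $f:\mathcal X\to R^K$, $\Omega(f)$ refers to $z_j=f(X_j)$. Our estimator $\widehat m$ is given by

$$(\widehat G,\widehat m)=\arg\min_{(G,\mu)\in\mathcal C}|\Omega(\xi)-\Omega(G\circ\mu)| . \tag{2.6}$$

Ties are broken in a fixed order. If there is no grouping, we take the first member of $\mathcal C$. If $\mathcal C$ is empty, or fewer than $2n$ observations remain, we set $\widehat m=0$.

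### 2.4. An example of stratified sampling

Suppose that the $u_i$ are the indicators of disjoint intervals, $v_i\equiv1$, and the population probabilities of the strata are unknown. Vardi's connectedness condition then fails. Wu (2000, Section 2.4) noted that $m$ is not estimable from such data in his model, where the errors may depend on $X$, and added a direct sample to restore connectedness.

With independent errors satisfying A3, the extra sample is not needed for estimating $m$ up to a constant. If $f_X$ is bounded away from zero and infinity, A2 holds for large $M$, with $J_i$ any compact interval inside the $i$th stratum. One stratum suffices. This remains true if units in the stratum respond with an unknown probability that depends on $Y$ and is bounded away from zero.

## 3. Asymptotic Properties

### 3.1. The error at a given regression function

Put $\delta_0=\delta/(4B)$, let Leb denote Lebesgue measure, and define

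$$V_m(A,t)=\min_{r=0,1,2}\operatorname{Leb}\{x\in\mathcal X:\ |m(x)-t-rA|\le\delta_0A\}.$$

This measures how much of $\mathcal X$ is spent near each of three equally spaced levels. Let

$$\kappa_N(m)=\min\Big[1,\ \inf_{A,t}\Big\{\frac1{A^2\{NV_m(A,t)\}^{1/2}}+\frac{\rho_N}A\Big\}\Big], \tag{3.1}$$

where the infimum is over all scales $A$ and all real $t$.

**Theorem 3.1.** *Suppose that* A1–A3 *hold and $N$ is sufficiently large. There is a random variable $Z_N\ge0$ with $EZ_N^2\le C\kappa_N^2(m)$ such that, with probability at least $1-C/N$,*

$$\big|\{\widehat m(x)-\widehat m(x')\}-\{m(x)-m(x')\}\big|\le C\rho_N+Z_N|m(x)-m(x')| \tag{3.2}$$

*for all $x,x'\in\mathcal X$. Consequently, for $1\le q\le\infty$,*

$$E\|\widehat m-m\|_{q,*}^2\le C\{\rho_N+\kappa_N(m)\|m\|_{q,*}\}^2 . \tag{3.3}$$

**Proof.** See Appendix A.

**Remark 3.1.** The first term of (3.2) is the usual smoothing error. The second is a relative error, and it is the price of not knowing the weights. The estimator does not use $\kappa_N(m)$, because Step 3 finds suitable levels from the data.

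### 3.2. Uniform risk bounds

For $\omega\ge0$, let $\mathcal P(\omega)$ be the set of models in $\mathcal P$ with $\operatorname{osc}(m)\ge\omega$, so that $\mathcal P(0)=\mathcal P$. Define

$$r_N(\omega)=\rho_N+\min\big\{N^{-\alpha/(4\alpha+d)},\ N^{-1/2}\omega^{-1-d/(2\alpha)}\big\},\qquad \vartheta_q=\min\Big\{\frac{\alpha}{4\alpha+1},\ \frac{\alpha+d/q}{4\alpha+d}\Big\}.$$

When $d=1$, $\vartheta_q=\alpha/(4\alpha+1)$ for all $q$. When $d\ge2$, the first entry of $\vartheta_q$ is the smaller one exactly for $q<q_*$, where $q_*=d(4\alpha+1)/\{\alpha(d-1)\}>4$.

**Theorem 3.2.** *Suppose that $N$ is sufficiently large.*

(a) *For all $\omega\ge0$, every model in $\mathcal P(\omega)$ satisfies $E\|\widehat m-m\|_{\infty,*}^2\le Cr_N^2(\omega)$.*

(b) *Let $1\le q<\infty$, with $q\ne q_*$ if $d\ge2$. Then*

$$\sup_{\mathcal P}E\|\widehat m-m\|_{q,*}^2\le C(\rho_N+N^{-\vartheta_q})^2 .$$

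*For $q=q_*$ the same bound holds with $N^{-\vartheta_q}$ multiplied by $(\log N)^{1/q}$.*

**Proof.** See Appendix B.

**Remark 3.2.** The estimator depends on neither $\omega$ nor $q$. For each fixed $\omega>0$, $r_N(\omega)$ is of order $\rho_N$. In particular, $\widehat m$ converges uniformly at rate $\rho_N$, up to an additive constant, at every fixed model in $\mathcal P$ with non-constant $m$.

## 4. Lower Bounds and Minimax Rates

In this section $\inf$ denotes the infimum over all estimators based on all $s$ samples.

**Theorem 4.1.** *There are constants $M_0$ and $\omega_0>0$, depending only on $\alpha,d,L$ and the $J_i$, such that the following hold when $M\ge M_0$ and $N$ is sufficiently large.*

(a) *For fixed distinct $x_0,x_1\in\mathcal X$,*

$$\inf_{\widetilde D}\sup_{\mathcal P}E\big[\widetilde D-\{m(x_1)-m(x_0)\}\big]^2\ge cN^{-2\alpha/(4\alpha+d)} .$$

(b) *For $0\le\omega\le\omega_0$, $\ \inf_{\widetilde m}\sup_{\mathcal P(\omega)}E\|\widetilde m-m\|_{\infty,*}^2\ge c\,r_N^2(\omega)$.*

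(c) *For $1\le q<\infty$, $\ \inf_{\widetilde m}\sup_{\mathcal P}E\|\widetilde m-m\|_{q,*}^2\ge c\,(N^{-\alpha/(2\alpha+d)}+N^{-\vartheta_q})^2$.*

*The bounds remain true if it is known that $f_X\equiv v_i\equiv1$, that the $u_i$ are analytic with values in $(0,1]$, and that $\varphi$ is symmetric, log-concave and analytic.*

**Proof.** See Appendix C.

Since $\rho_N=o(N^{-\alpha/(4\alpha+d)})$, and $\rho_N=o(N^{-\alpha/(4\alpha+1)})$ when $\alpha>(d-1)/2$, Theorems 3.2 and 4.1 give our main conclusion.

**Corollary 4.1.** *Let $M\ge M_0$.*

(a) *The minimax mean squared risk over $\mathcal P$ is of exact order $N^{-2\alpha/(4\alpha+d)}$, both for $m(x_1)-m(x_0)$ with $x_0\ne x_1$ and for the loss $\|\cdot\|_{\infty,*}$.*

(b) *For the loss $\|\cdot\|_{2,*}$, it is of exact order $N^{-2\alpha/(4\alpha+1)}$ if $\alpha>(d-1)/2$. If $\alpha\le(d-1)/2$, it lies between $cN^{-2\alpha/(2\alpha+d)}$ and $C\rho_N^2$.*

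(c) *Over $\mathcal P(\omega)$ and for the loss $\|\cdot\|_{\infty,*}$, it is of exact order $r_N^2(\omega)$, uniformly in $0\le\omega\le\omega_0$.*

**Remark 4.1.** The exponents have a simple source. Appendix C constructs an unbiased model with regression function $m_0$, where $|m_0|\le\tau$, and a biased model with regression function $2m_0$. Their log densities differ by a constant wherever $m_0=\pm\tau$, and by a further $O(\tau^2)$ elsewhere. A Hölder function can pass from $-\tau$ to $\tau$ within a ball of volume of order $\tau^{d/\alpha}$, or across a slab of volume of order $\tau^{1/\alpha}$. The equations $N\tau^{4+d/\alpha}=1$ and $N\tau^{4+1/\alpha}=1$ give the two new rates. Theorem 3.2 shows that no other configuration, and no roughness of the weights, leads to a worse exponent.

**Remark 4.2.** A gap between rates at a fixed parameter and uniform rates is known for finite mixtures (Heinrich and Kahn (2018)). Song (2026) found one for the slope in the parametric normal/probit selection model, where it is caused by weak selection. In our problem it is caused by a nearly flat regression function.

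## 5. Comparison with the Case of Known Weights

Take $\alpha=2$. With known weights and Vardi's conditions, the local linear estimator of Wu (2000) has asymptotic mean squared error and mean integrated squared error of order $N^{-4/(4+d)}$. With unknown weights, Corollary 4.1 gives $N^{-4/(8+d)}$ for the difference between two values of $m$. The minimax integrated risk is $N^{-4/9}$ in each of the dimensions $d=1,2,3,4$. If the oscillation of $m$ is bounded below, the squared supremum norm risk returns to its classical order $(\log N/N)^{4/(4+d)}$.

Neither set of assumptions contains the other. Wu's model allows errors that depend on the covariate and weights that are not products, and it identifies the level of $m$. Ours dispenses with knowledge and regularity of the weights, with coverage of the range of the response, and with overlap between samples.

Our results have two limitations. First, the upper and lower $L_q$ bounds, $q<\infty$, differ by a logarithmic factor when $\vartheta_q\ge\alpha/(2\alpha+d)$ or $q=q_*$. Neither case occurs for $d=1$. Second, $\widehat m$ uses $\alpha$, $L$, $M$ and the interval $J$, and it requires an exhaustive search. We do not claim that it is adaptive or computationally efficient.

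## Appendix A

**Proof of Lemma 2.1.** Condition A3(a) is clear. Suppose that $\beta_1\ell''+\beta_2\ell'''$ vanishes on an interval, and hence on $R$. If $\beta_2=0$, then $\ell$ is affine, which is impossible for a density on $R$. Otherwise $\ell''$ is a constant or an exponential function, so $\varphi$ is normal or log-gamma. The maximum in A3(b) is therefore positive. It is continuous in $(t,\beta_1,\beta_2)$, so by compactness it has a positive minimum.

Next suppose that $\int\ell''(y-t)d\nu(t)=0$ on $J_i$. The analytic function $\int\ell(y-t)d\nu(t)$ is then affine on $R$. By Jensen's inequality, its exponential is at most the probability density $\int\varphi(y-t)d\nu(t)$, which is impossible. Thus the maximum in A3(c) is positive. It is weakly lower semicontinuous on the compact set of probability measures on $T$, so it too has a positive minimum. ∎

**Proof of Lemma 2.2.** Integration by parts gives

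$$\Gamma^{(j)}(t)=(-1)^{j+1}\int_J\ell^{(j+1)}(y-t)\Psi(y)\,dy,\qquad j=0,\dots,3,$$

so $|\Gamma^{(j)}|\le B$. The functions of $y$ in A3(b) and A3(c) have Lipschitz constant at most $2M$. By the choice of $\Psi$,

$$|\beta_1\Gamma'(t)-\beta_2\Gamma''(t)|\ge\frac1{2M},\qquad\Big|\int\Gamma'\,d\nu\Big|\ge\frac1{2M}.$$

The first inequality says that both singular values of the matrix $(\Gamma',\Gamma'')$ are at least $1/(2M)$, and their product is $|\Gamma'\wedge\Gamma''|$. The second says that the convex hull of $\Gamma'(T)$ is at distance at least $1/(2M)$ from the origin. Take $e$ to be the direction of its nearest point. ∎

Two further lemmas are needed for Theorem 3.1. We condition throughout on the event that at least $2n$ observations remain. Let

$$\pi_{ka}(t)=\int_{I_{ka}}\pi(y|t)\,dy,\qquad\Gamma_k(t)=\sum_{a=1}^k\Big(\int_{I_{ka}}\Psi'\Big)\log\pi_{ka}(t).$$

Note that $c/k\le\pi_{ka}\le C/k$.

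**Lemma A.1.** *Uniformly on $T$,*

$$\Gamma_k'=\Gamma'+O(1/k),\qquad\Gamma_k''=\Gamma''+O(1/k). \tag{A.1}$$

*There are a constant $C_1$ and an event $\mathcal E$, determined by the first $n$ observations, with $P(\mathcal E)\ge1-C/N$, on which*

$$\Big|\frac{\widehat\pi_{ka}(x)}{\pi_{ka}(m(x))}-1\Big|\le C\rho\sqrt k\qquad\text{for all }x\text{ and all }a\le k\le k_0, \tag{A.2}$$

$$\operatorname{osc}(\widehat U_0-\Gamma\circ m)+\operatorname{osc}(\widehat U_1-\Gamma'\circ m)\le C_1\rho . \tag{A.3}$$

**Proof.** Let $\psi$ be $\Psi'$ or $\Psi''$, and put $\psi_a=\int_{I_{ka}}\psi$. Then $\psi_a=O(1/k)$ and $\sum_a\psi_a=0$. The normalizing constant of $\pi(\cdot|t)$ therefore cancels from $\sum_a\psi_a\log\pi_{ka}(t)$. Let $E_a$ and $\operatorname{var}_a$ refer to $\pi(\cdot|t)$ conditioned on $I_{ka}$. The first two derivatives of this sum are

$$-\sum_a\psi_aE_a\ell'(Y-t)=-\int_J\ell'(y-t)\psi(y)\,dy+O(1/k),$$

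$$\sum_a\psi_a\{E_a\ell''(Y-t)+\operatorname{var}_a\ell'(Y-t)\}=\int_J\ell''(y-t)\psi(y)\,dy+O(1/k).$$

With $\psi=\Psi'$, this is (A.1). The first line also shows that, for $k=k_0$,

$$\sum_a\psi_a\log\pi_{k_0a}(t)=\int_J\ell(y-t)\psi(y)\,dy+\text{const}+O(\rho). \tag{A.4}$$

Now let $H:J\to[-1,1]$ be measurable, and put $\bar H(t)=\int H(y)\pi(y|t)dy$. The derivatives of $\bar H$ up to order $p+1$ are $O(\|H\|_1)$. Hence, on each cube of Step 1, $\bar H\circ m$ is within $Ch^\alpha\|H\|_1\le C\rho\|H\|_1$ of a polynomial of degree $p$.

Fix a cube $Q$, and let $z_j$ be the vector of monomials of degree at most $p$ at $X_j$, in coordinates that rescale $Q$ to the unit cube. We have $nh^d\asymp\rho^{-2}\log N$. By Bernstein's inequality, the eigenvalues of $(nh^d)^{-1}\sum_{X_j\in Q}z_jz_j^T$ lie in $[c,C]$, except with probability $O(N^{-10})$. Given the covariates, the variables $H(Y_j)-\bar H(m(X_j))$ are independent, centered and bounded, with variance $O(\|H\|_1)$. A second use of Bernstein's inequality gives

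$$\Big|(nh^d)^{-1}\sum_{X_j\in Q}z_j\{H(Y_j)-\bar H(m(X_j))\}\Big|\le C(\rho\|H\|_1^{1/2}+\rho^2),$$

except with probability $O(N^{-10})$. There are $O(N)$ cubes, and least squares reproduces polynomials. The piecewise polynomial fit $\widehat H$ to the responses $H(Y_j)$, $j\le n$, therefore satisfies

$$\|\widehat H-\bar H\circ m\|_\infty\le C(\rho\|H\|_1^{1/2}+\rho^2), \tag{A.5}$$

except with probability $O(N^{-9})$.

Let $\mathcal E$ be the event that the eigenvalue bounds hold and that (A.5) holds for the following $O(N)$ functions. The first family consists of the indicators of the $I_{ka}$. The second consists of the components of the bounded functions

$$H_{t'}=\sum_a\psi_a1_{I_{k_0a}}/\pi_{k_0a}(t'),$$

divided by a constant, where $\psi\in\{\Psi',\Psi''\}$ and $t'$ runs over a grid of mesh $\rho$ in $T$. The indicators give (A.2). Its right side is $O(\sqrt\rho)$, so the fits are positive on $\mathcal E$.

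Finally, put $t=m(x)$, and let $t'$ be the nearest grid point. By (A.2), Taylor's formula, and $\pi_{k_0a}(t')/\pi_{k_0a}(t)=1+O(\rho)$,

$$\sum_a\psi_a\log\frac{\widehat\pi_{k_0a}(x)}{\pi_{k_0a}(t)}=\sum_a\psi_a\frac{\widehat\pi_{k_0a}(x)-\pi_{k_0a}(t)}{\pi_{k_0a}(t')}+O(\rho)=\widehat H_{t'}(x)-\bar H_{t'}(t)+O(\rho).$$

This is $O(\rho)$ by (A.5). Together with (A.4), it proves (A.3). ∎

The next lemma is deterministic. Fix $x_*\in\mathcal X$ and, for a candidate $(G,\mu)$, put

$$\Delta=\Gamma'(m(x_*))-G'(\mu(x_*)),\qquad\text{so that }|\Delta|\le2B .$$

**Lemma A.2.** *There is a constant $A_0\in(0,1]$ for which the following hold. Suppose that* (A.3) *is satisfied and $(G,\mu)\in\mathcal C$. Then, for all $x$ and $x'$,*

$$|\{\mu(x)-\mu(x')\}-\{m(x)-m(x')\}|\le C\rho+C|\Delta|\,|m(x)-m(x')| . \tag{A.6}$$

*Moreover, for every grouping,*

$$|\Delta|\le CA^{-3}|\Omega(G\circ\mu)-\Omega(\Gamma\circ m)|+C\rho/A . \tag{A.7}$$

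**Proof.** Adding a constant vector to $G$ changes none of the quantities involved, so we may assume that $G(\mu(x_*))=\Gamma(m(x_*))$. By (2.3) and (A.3),

$$\Gamma\circ m-G\circ\mu=O(\rho),\qquad\Gamma'\circ m-G'\circ\mu=\Delta+O(\rho).$$

*Reparametrization.* The range $\mathcal R$ of $m$ is an interval. Let $e$ be a unit vector with $e^TG'\ge1/B$ on $T$. Since $|\mu|\le L$, for large $N$ and each $t\in\mathcal R$ there is a unique $\theta(t)\in T$ with $e^TG(\theta(t))=e^T\Gamma(t)$, and

$$\mu=\theta\circ m+O(\rho). \tag{A.8}$$

If $\mathcal R$ is a single point, (A.6) follows and there is no grouping. Otherwise $\theta$ is continuously differentiable, with $\theta'=e^T\Gamma'/(e^TG'\circ\theta)$ and $|\theta'|\le B^2$. Put $\Phi=G\circ\theta$. Every $t\in\mathcal R$ is a value of $m$, so on $\mathcal R$,

$$\Phi=\Gamma+O(\rho),\qquad G'\circ\theta=\Gamma'-\Delta+O(\rho),\qquad\theta'=1+\frac{e^T\Delta}{e^TG'\circ\theta}+O(\rho). \tag{A.9}$$

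Integrating the last relation and using (A.8) gives (A.6).

*Position of the groups.* Fix a grouping, and recall that $C_1\rho\le\delta A/2$. By (2.2), (2.4) and (A.3),

$$|m(X_j)-m(X_{j'})|\ \begin{cases}\le A/(8B^2), & j,j'\text{ in the same set},\\ \in[A/(4B^2),\,4B^2A], & j,j'\text{ in different sets}.\end{cases} \tag{A.10}$$

The values of $m$ on the three groups thus lie in three disjoint intervals. Their joint convex hull $\mathcal R_0\subset\mathcal R$ has length of order $A$. Fix $t_0\in\mathcal R_0$.

The expression $(z_2-z_1)\wedge(z_3-z_2)=z_1\wedge z_2+z_2\wedge z_3+z_3\wedge z_1$ is affine in each argument. Hence, for any $C^1$ curve $F$,

$$\Omega(F\circ m)=\operatorname{ave}\int_{t_1}^{t_2}\!\!\int_{t_2}^{t_3}F'(z)\wedge F'(z')\,dz'dz, \tag{A.11}$$

where $t_r=m(X_{j_r})$ and the average is over $(j_1,j_2,j_3)\in S_1\times S_2\times S_3$. On $\mathcal R_0$ we have $\Gamma'(z)\wedge\Gamma'(z')=(z'-z)\Gamma'(t_0)\wedge\Gamma''(t_0)+O(A^2)$, so

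$$\Omega(\Gamma\circ m)=\tfrac12\operatorname{ave}\{(t_2-t_1)(t_3-t_2)(t_3-t_1)\}\,\Gamma'(t_0)\wedge\Gamma''(t_0)+O(A^4).$$

By (A.10), the products in braces all have the same sign and are of order $A^3$. If $A_0$ is small enough, Lemma 2.2 gives

$$|\Omega(\Gamma\circ m)|\ge cA^3 . \tag{A.12}$$

*Reduction to one scalar.* Let $\lambda=1+e^T\Delta/e^TG'(\theta(t_0))$ and $\eta=A|\Delta|+\rho/A$. Both are bounded, and $|\lambda-1|\le B|\Delta|$. By (A.9), $\theta'=\lambda+O(\eta)$ on $\mathcal R_0$. Therefore, on $\mathcal R_0$,

$$\Phi'-\Gamma'=\lambda(\Gamma'-\Delta)-\Gamma'+O(\eta)=(\lambda-1)\Gamma'(t_0)-\lambda\Delta+O(\eta).$$

The mean of the left side over $\mathcal R_0$ is $O(\rho/A)$, by the first relation in (A.9). So the constant vector $(\lambda-1)\Gamma'(t_0)-\lambda\Delta$ is $O(\eta)$. Writing $\lambda\Delta=\Delta+(\lambda-1)\Delta$, we obtain

$$\Phi'=\Gamma'+O(\eta)\ \text{ on }\mathcal R_0,\qquad|\Delta|\le C|\lambda-1|+C\eta . \tag{A.13}$$

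*Comparison of the areas.* Let $z,z'\in\mathcal R_0$. The vector $\Phi'(z)$ is parallel to $G'(\theta(z))$. Using (A.9), (A.13) and $\rho\le A\eta$, we find

$$\begin{aligned}\Phi'(z)\wedge\Phi'(z')&=\theta'(z')\,\Phi'(z)\wedge\{G'(\theta(z'))-G'(\theta(z))\}\\&=\theta'(z')\,\Phi'(z)\wedge\{\Gamma'(z')-\Gamma'(z)\}+O(\rho)\\&=\lambda\,\Gamma'(z)\wedge\Gamma'(z')+O(A\eta).\end{aligned}$$

By (A.11), $\Omega(\Phi\circ m)=\lambda\Omega(\Gamma\circ m)+O(A^3\eta)$.

The derivative of $\{G(t_2)-G(t_1)\}\wedge\{G(t_3)-G(t_2)\}$ with respect to $t_1$ is $-\int_{t_2}^{t_3}G'(t_1)\wedge G'(z)dz$. This is $O(A^2)$ when the three arguments lie in an interval of length $O(A)$. By cyclic symmetry, the same holds for the other two derivatives. Hence (A.8) gives $\Omega(G\circ\mu)=\Omega(\Phi\circ m)+O(A^2\rho)$, and

$$\Omega(G\circ\mu)-\Omega(\Gamma\circ m)=(\lambda-1)\Omega(\Gamma\circ m)+O(A^3\eta).$$

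With (A.12) and (A.13), this yields

$$|\Delta|\le CA^{-3}|\Omega(G\circ\mu)-\Omega(\Gamma\circ m)|+CA|\Delta|+C\rho/A .$$

The constant $C$ does not depend on $A_0$ once (A.12) holds. Choosing $A_0\le1/(2C)$ proves (A.7). ∎

**Proof of Theorem 3.1.** We work on $\mathcal E$. Let $(\Gamma_*,m_*)$ be an element of the net within $\rho^3$ of $(\Gamma,m)$. By (A.3), it belongs to $\mathcal C$ for large $N$. Let $\widehat\Delta$ be the vector $\Delta$ for the candidate $(\widehat G,\widehat m)$. Then (A.6) gives (3.2) with $Z_N=C|\widehat\Delta|$. We set $Z_N=0$ on the exceptional events, and it remains to bound $EZ_N^2$.

Let $\mathcal G$ be generated by the first $n$ observations and $X_{n+1},\dots,X_{2n}$. Suppose that a grouping exists. The chosen one is $\mathcal G$-measurable. Write $\psi_a=\int_{I_{ka}}\Psi'$ and $b_a=\pi_{ka}(m(X_j))/\widehat\pi_{ka}(X_j)$. Since $\sum_a\psi_a=0$, (2.5) and (A.2) give

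$$E(\xi_j|\mathcal G)-\Gamma_k(m(X_j))=\sum_a\psi_a(b_a-1-\log b_a)=O(\rho^2k)=O(A\rho).$$

Given $\mathcal G$, the $\xi_j$ are independent. Their variances are bounded, because $\psi_a/\widehat\pi_{ka}=O(1)$. Hence $\zeta=\max_r|\bar\xi_r-E(\bar\xi_r|\mathcal G)|$ satisfies

$$E(\zeta^2|\mathcal G)\le C/\min_r|S_r| . \tag{A.14}$$

By (A.10), the three group averages of $\Gamma_k\circ m$ differ by $O(A)$. If $\zeta\le A$, it follows that

$$|\Omega(\xi)-\Omega(\Gamma_k\circ m)|\le CA(\zeta+A\rho).$$

Next, $F'(z)\wedge F'(z')=F'(z)\wedge\int_z^{z'}F''$ for any $C^2$ curve $F$. So (A.1) and (A.11) give

$$|\Omega(\Gamma_k\circ m)-\Omega(\Gamma\circ m)|\le CA^3/k\le CA^2\rho .$$

Also $|\Omega(\Gamma_*\circ m_*)-\Omega(\Gamma\circ m)|\le C\rho^3\le CA^2\rho$. Comparing the minimizer in (2.6) with $(\Gamma_*,m_*)$, we get

$$|\Omega(\widehat G\circ\widehat m)-\Omega(\Gamma\circ m)|\le CA\zeta+CA^2\rho .$$

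By (A.7), $|\widehat\Delta|\le C(\zeta/A^2+\rho/A)$. This bound also holds when $\zeta>A$, because $|\widehat\Delta|\le2B$. By (A.14),

$$E(Z_N^2|\mathcal G)\le C\min(1,\widehat\kappa)^2\quad\text{on }\mathcal E. \tag{A.15}$$

When there is no grouping, (A.15) is trivial.

To compare $\widehat\kappa$ with $\kappa_N(m)$, fix a scale $A$ and a level $t$ with $V=V_m(A,t)>0$. Let $\kappa$ be the expression in braces in (3.1). If $A<2C_1\rho/\delta$, then $\kappa\ge c$, and so $EZ_N^2\le C\kappa^2$. Otherwise consider

$$S_r=\{j>n:\ |m(X_j)-t-(r-1)A|\le\delta_0A\},\qquad r=1,2,3.$$

On $\mathcal E$ these sets satisfy (2.4), by (2.2) and (A.3). Their sizes are binomial with means at least $cNV$. By Chebyshev's inequality, all three sizes are at least half their means, except with probability at most $C/(NV)\le C\kappa^2$. When they are, $\widehat\kappa\le C\kappa$ on $\mathcal E$. Thus (A.15) again gives $EZ_N^2\le C\kappa^2$. Taking the infimum over $(A,t)$, and recalling that $Z_N$ is bounded, we obtain $EZ_N^2\le C\kappa_N^2(m)$.

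For (3.3), the constant attaining $\|m\|_{q,*}$ can be taken in the range of $m$, so it equals $m(x')$ for some $x'$. Take the $L_q$ norm over $x$ in (3.2). The exceptional events contribute $O(1/N)=O(\rho^2)$ to the risk, since $|\widehat m|\le L$. ∎

## Appendix B

Adding a constant to $m$ or changing its sign does not affect $\kappa_N(m)$. In this appendix we subtract from $m$ its median under Lebesgue measure, so that $\|m\|_\infty\le2L$. Put $P_m(z)=\operatorname{Leb}\{|m|\ge z\}$.

For $d\ge2$ we use the relative isoperimetric inequality for the cube (Ambrosio, Fusco and Pallara (2000, Section 3.4)). It states that the perimeter of a set $E\subset\mathcal X$ inside $(0,1)^d$ is at least $c\min\{\operatorname{Leb}(E),1-\operatorname{Leb}(E)\}^{(d-1)/d}$.

**Lemma B.1.** *There is a constant $C_2$ such that, for $0<z\le\|m\|_\infty$,*

$$\kappa_N(m)\le\frac{C_2\rho}z+\frac{C_2}{\sqrt N\,z^2}\Big[\max\big\{z^{d/\alpha},\ z^{1/\alpha}P_m(z)^{(d-1)/d}\big\}\Big]^{-1/2}. \tag{B.1}$$

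*For $d=1$ the maximum is read as $z^{1/\alpha}$.*

**Proof.** After a change of sign, we may assume that $\{m\ge z\}$ is non-empty and has measure at least $P_m(z)/2$. Let $A$ be the largest scale not exceeding $\min(z/4,A_1)$, where $A_1$ is a small constant chosen below. Since $z\le2L$, we have $A\asymp z$.

Divide $\mathcal X$ into closed cubes of side $h\asymp A^{1/\alpha}$, small enough that on each cube $m$ is within $\delta_0A/4$ of a polynomial of degree $p$. Let $\omega_Q$ be the oscillation of $m$ on the cube $Q$. By equivalence of norms on polynomials, the gradient of the approximating polynomial is at most $C(\omega_Q+A)/h$ on $Q$. Suppose that $A'\ge A$, that $\omega_Q\le8A'$, and that $m$ takes the value $t$ at a point of $Q$. Then $|m-t|\le\delta_0A'$ at all points of $Q$ within distance $ch$ of that point, so

$$\operatorname{Leb}\{x\in Q:\ |m(x)-t|\le\delta_0A'\}\ge ch^d . \tag{B.2}$$

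Let $t\in\{A,2A,3A\}$, and let $D$ be the number of cubes that meet $\{m=t\}$. We claim that

$$D\ge cD_0,\qquad D_0=\max\{1,\ h^{1-d}P_m(z)^{(d-1)/d}\}, \tag{B.3}$$

with $D_0=1$ if $d=1$. By continuity $D\ge1$, which settles the case $d=1$. For $d\ge2$, the claim is clear if $Dh^d\ge1/4$. Otherwise, let $E$ be the union of the cubes on which $\max m\ge t$. Then $\operatorname{Leb}(E)\ge P_m(z)/2$. A cube of $E$ that meets $\{m\le0\}$ also meets $\{m=t\}$, so $1-\operatorname{Leb}(E)\ge1/2-Dh^d\ge1/4$. A cube of $E$ that shares a face with a cube outside $E$ also meets $\{m=t\}$, so the perimeter of $E$ in $(0,1)^d$ is at most $2dDh^{d-1}$. The isoperimetric inequality now gives (B.3).

Suppose first that, for each of the three levels, at least half of the cubes meeting it have $\omega_Q\le8A$. Then (B.2) and (B.3) give $V_m(A,A)\ge cD_0h^d$.

In the remaining case, one level $t_*$ is met by at least $cD_0$ cubes with $\omega_Q>8A$. Since $\sum_{j\ge1}2^{-j}=1$, there is a $j\ge1$ such that at least $c2^{-j}D_0$ of them satisfy $4A'<\omega_Q\le8A'$, where $A'=2^jA$. We have $A'\le\omega_Q\le Ch^{\min(\alpha,1)}$, so $A'$ is a scale if $A_1$ is small enough. On each of these cubes, the range of $m$ contains $[t_*,t_*+2A']$ or $[t_*-2A',t_*]$. One of the two alternatives holds for at least half of them. By (B.2), $V_m(A',t)\ge c2^{-j}D_0h^d$ for $t=t_*$ or $t=t_*-2A'$.

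In both cases there are a scale $A'\ge A$ and a level $t$ with $A'^4V_m(A',t)\ge cA^4D_0h^d$. Substituting in (3.1) gives (B.1). ∎

**Proof of Theorem 3.2.** Write $\kappa=\kappa_N(m)\le1$. By (3.3), it suffices to bound $\kappa\|m\|_q$, and we may assume that $m\not\equiv0$.

(a) Take $z=\|m\|_\infty\ge\omega/2$ in (B.1). Then

$$\kappa z\le C\rho+C\min\{z,\ N^{-1/2}z^{-1-d/(2\alpha)}\}.$$

The two entries of the minimum are equal at $z=N^{-\alpha/(4\alpha+d)}$, so the minimum never exceeds this value. It is also at most $CN^{-1/2}\omega^{-1-d/(2\alpha)}$. Hence $\kappa z\le Cr_N(\omega)$.

(b) For $d=1$ the assertion follows from (a). Let $d\ge2$ and $\sigma=\|m\|_q$. If $\kappa\sigma\le4C_2\rho$, there is nothing to prove. Otherwise the first term of (B.1) is at most $\kappa/2$ for $z\ge\sigma/2$. With $N'=N\kappa^2$, we get

$$N'z^4\max\{z^{d/\alpha},\ z^{1/\alpha}P_m(z)^{(d-1)/d}\}\le C,\qquad\sigma/2\le z\le\|m\|_\infty .$$

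Put $z_1=N'^{-\alpha/(4\alpha+1)}$ and $z_2=N'^{-\alpha/(4\alpha+d)}$. Then $\|m\|_\infty\le Cz_2$, and $P_m(z)\le C(z_1/z)^{q_*}$ for $z\ge\sigma/2$. In the formula $\sigma^q=q\int_0^\infty z^{q-1}P_m(z)dz$, the range $z\le\sigma/2$ contributes at most $\sigma^q/2$. Hence

$$\sigma^q\le Cz_1^{q_*}\int_{\sigma/2}^{\|m\|_\infty}z^{q-q_*-1}\,dz . \tag{B.4}$$

If $q<q_*$, this gives $\sigma\le Cz_1$. If $q>q_*$, it gives

$$\sigma^q\le Cz_1^{q_*}z_2^{q-q_*}=CN'^{-(\alpha q+d)/(4\alpha+d)} .$$

In both cases $\sigma\le C(N\kappa^2)^{-\vartheta_q}$. Since $\vartheta_q<1/2$,

$$\kappa\sigma\le C\kappa^{1-2\vartheta_q}N^{-\vartheta_q}\le CN^{-\vartheta_q}.$$

If $q=q_*$, the integral in (B.4) is $O(\log N)$, because $\sigma\ge4C_2\rho$ and $\|m\|_\infty\le2L$. The same argument then gives the extra factor $(\log N)^{1/q}$. ∎

## Appendix C

**Proof of Theorem 4.1.** All models below have $f_X\equiv v_i\equiv1$ and the same weight in every sample, so the $N$ observations are i.i.d.

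*Two models that are hard to distinguish.* Let $\Lambda(y)=-2\log\{2\cosh(y/2)\}$ be the logarithm of the logistic density. It is negative, even, concave and analytic, and each of its derivatives is bounded. Let $\tau>0$, $0<\gamma\le1$ and $\tau'=(1+\gamma)\tau$. Let $b:\mathcal X\to[-1,1]$ be a function with $2\tau b\in\mathcal H(\alpha,L)$. Define

$$\ell_0(y)=\frac1{2\tau}\int_{y-\tau'}^{y+\tau'}\Lambda,\qquad\ell_1(y)=\frac1{2\tau}\int_{y-\tau}^{y+\tau}\Lambda,\qquad\log u(y)=\frac1{2\tau}\int_{y-\gamma\tau}^{y+\gamma\tau}\Lambda .$$

Model 0 has regression function $m_0=\tau b$, error density proportional to $e^{\ell_0}$, and weight 1. Model 1 has regression function $m_1=\tau'b$, error density proportional to $e^{\ell_1}$, and weight $u$. Both error densities are symmetric, log-concave and analytic, and $u$ is analytic with values in $(0,1]$.

Uniformly on $R$, we have $\ell_0=(1+\gamma)\Lambda+O(\tau)$, $\ell_1=\Lambda+O(\tau)$ and $\log u=\gamma\Lambda+O(\tau)$. The same relations hold for the derivatives of any fixed order. By Lemma 2.1 for the logistic density, there are $\tau_0>0$ and $M_0$ such that both models belong to $\mathcal P$ whenever $\tau\le\tau_0$ and $M\ge M_0$.

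For $|\beta|\le1$, put

$$D(y,\beta)=\ell_0(y-\tau\beta)-\ell_1(y-\tau'\beta)-\log u(y).$$

At $\beta=1$, the three terms integrate $\Lambda$ over $[y-\tau-\tau',y+\gamma\tau]$, $[y-\tau-\tau',y-\gamma\tau]$ and $[y-\gamma\tau,y+\gamma\tau]$, respectively. Hence $D(y,1)=0$, and in the same way $D(y,-1)=0$. Since $\ell_0''-\ell_1''=O(\gamma)$, and $\ell_1''$ and $\ell_1'''$ are bounded,

$$\frac{\partial^2D}{\partial\beta^2}=\tau^2\ell_0''(y-\tau\beta)-\tau'^2\ell_1''(y-\tau'\beta)=O(\gamma\tau^2).$$

It follows that $|D(y,\beta)|\le C\gamma\tau^21_{[|\beta|<1]}$.

The density of one observation in Model 1, relative to Model 0, is $e^{-D}/E_0e^{-D}$ with $D=D(Y,b(X))$. In Model 0 the covariate is uniform. The Kullback–Leibler divergence between the two laws of the data is therefore

$$\mathrm{KL}=N(E_0D+\log E_0e^{-D})\le NE_0(D+e^{-D}-1)\le CN\gamma^2\tau^4\operatorname{Leb}\{|b|<1\}. \tag{C.1}$$

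Any test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov (2009, Theorem 2.2)). So whenever (C.1) is bounded, the minimax squared risk is at least a constant times the squared distance between $m_0$ and $m_1$. Their difference is $\gamma\tau b$.

In the next two constructions $h=C'\tau^{1/\alpha}$. We take $C'$ large, and then reduce $\tau_0$, so that $h\le1/4$ and $2\tau b\in\mathcal H(\alpha,L)$.

*A ball.* Let $b(x)=-1+2\chi((x-x_1)/h)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ near the origin, and $\chi$ vanishes outside the unit ball. For parts (b) and (c), $x_1$ is any point of $\mathcal X$. Then $\operatorname{Leb}\{|b|<1\}\le C\tau^{d/\alpha}$.

With $\gamma=1$ and $\tau=N^{-\alpha/(4\alpha+d)}$, (C.1) is bounded. For large $N$, the two values of $m(x_1)-m(x_0)$ differ by $2\tau$, which proves (a). Also

$$\|m_1-m_0\|_{q,*}\ge c\tau h^{d/q}\ge cN^{-(\alpha+d/q)/(4\alpha+d)} . \tag{C.2}$$

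For $\omega\le\omega_0=\min(\tau_0,L/4)$, take instead $\tau=\max\{\omega,N^{-\alpha/(4\alpha+d)}\}$ and $\gamma=N^{-1/2}\tau^{-2-d/(2\alpha)}\le1$. Both models lie in $\mathcal P(\omega)$, (C.1) is bounded, and

$$\|m_1-m_0\|_{\infty,*}=\gamma\tau=\min\{N^{-\alpha/(4\alpha+d)},\ N^{-1/2}\omega^{-1-d/(2\alpha)}\}. \tag{C.3}$$

*A slab.* Let $b(x)=\chi_1((x^{(1)}-1/2)/h)$, where $x^{(1)}$ is the first coordinate of $x$, and $\chi_1:R\to[-1,1]$ is smooth and equals the sign function outside $[-1,1]$. Then $\operatorname{Leb}\{|b|<1\}\le C\tau^{1/\alpha}$. With $\gamma=1$ and $\tau=N^{-\alpha/(4\alpha+1)}$, (C.1) is bounded and

$$\|m_1-m_0\|_{q,*}\ge cN^{-\alpha/(4\alpha+1)} . \tag{C.4}$$

*The classical terms.* Consider models with weight 1, logistic errors and $m(x)=Lx^{(1)}/2+f(x)$, where $f\in\mathcal H(\alpha,L/8)$ vanishes on a fixed half of $\mathcal X$. After increasing $M_0$ if necessary, they belong to $\mathcal P(\omega_0)$. For two such functions $f$ and $\widetilde f$, we have $\|f-\widetilde f\|_q\le3\|f-\widetilde f\|_{q,*}$. The divergence between the corresponding laws is at most $CN\|f-\widetilde f\|_2^2$, because $\Lambda''$ is bounded.

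The usual argument for regression with unbiased data therefore applies (Stone (1982); Tsybakov (2009, Theorem 2.5 and Section 2.6)). It uses of order $h^{-d}$ disjoint bumps of width $h$ and height $c'h^\alpha$, with $c'$ small. Taking one bump at a time, with $h=(\log N/N)^{1/(2\alpha+d)}$, gives the lower bound $c\rho_N^2$ for $q=\infty$. Taking sums of bumps over a Varshamov–Gilbert family, with $h=N^{-1/(2\alpha+d)}$, gives $cN^{-2\alpha/(2\alpha+d)}$ for $q<\infty$. The first bound and (C.3) prove (b). The second bound, (C.2) and (C.4) prove (c). ∎
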